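\documentclass[12pt,oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}

\title{A short proof of asymptotic normality and moment convergence
for drift estimation under small fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nakajima and Shimizu on the maximum
likelihood estimator for a differential equation perturbed by small additive
fractional Brownian motion. The log-likelihood ratio is expressed exactly through
two random fields, and Kolmogorov's continuity theorem is applied to them jointly
in the drift parameter and the noise level. A deterministic argument then shows
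that the normalized estimation error converges and is dominated by a single random
variable with moments of all orders. No large deviation inequality or central
limit theorem is needed.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} maximum likelihood estimator,
fractional Brownian motion, small noise, moment convergence, Kolmogorov's
continuity theorem}

\section{Introduction}

Consider the equation
\begin{equation}\label{SDE}
  X^\varepsilon_t=x_0+\int_0^t b(X^\varepsilon_s,\theta_0)\,ds+\varepsilon B^H_t,
  \qquad t\in[0,T],
\end{equation}
in which $B^H$ is a fractional Brownian motion of Hurst index
$H\in(0,1)\setminus\{1/2\}$, the noise level $\varepsilon\in(0,1]$ is known, and
$\theta_0$ is an unknown point of a bounded open convex set
$\Theta\subset\mathbb{R}^d$. The whole path of $X^\varepsilon$ is observed.
Nakajima and Shimizu \cite[Theorem 1]{NS} proved that the maximum likelihood
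estimator $\hat\theta_\varepsilon$ is asymptotically normal as $\varepsilon\to0$,
with convergence of all moments. Our purpose is to obtain their theorem, for the
same range of $H$ and under the same assumptions, by an elementary argument.

For small Brownian noise such results are classical; see Kutoyants
\cite{Kutoyants} and Yoshida \cite{Y92}. The proof in \cite{NS} follows the method
of Ibragimov and Has'minskii \cite{IH}. It estimates four derivatives of the
log-likelihood, separately for $H<1/2$ and $H>1/2$, in order to apply the
polynomial type large deviation inequality of Yoshida \cite{Y11}. The limit is then
identified by the martingale central limit theorem and weak convergence in a
function space. Nakajima \cite{N24} takes the same route for multiplicative rough
noise. Yoshida \cite{Y21} has simplified the conditions of the general theory, but
the simplified theory still rests on the large deviation theorem of \cite{Y11}. In
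other models, moments of estimators have been controlled without that theorem by
Chan and Ing \cite{CI}, Negri and Nishiyama \cite{NN} and Nguyen \cite{Nguyen}.

Our proof has two ingredients. First, we factor $\theta-\theta_0$ out of the
difference of the drifts. The log-likelihood ratio then equals
\[
  u^\top S(\varepsilon,\theta)-\tfrac12u^\top J(\varepsilon,\theta)u,
  \qquad u=\varepsilon^{-1}(\theta-\theta_0),
\]
with no remainder, and it never has to be differentiated. Second, we treat
$\varepsilon\in[0,1]$ as one more coordinate of the parameter. One application of
Kolmogorov's continuity theorem to $(S,J)$ then gives both the uniformity in
$\theta$ and the passage to $\varepsilon=0$. The estimator can now be studied one
sample point at a time, and the theorem follows by dominated convergence.

Several of the individual devices are borrowed. The Gronwall estimate and the
interpolation \eqref{interp} are adapted from the proofs of Lemmas 1 and 2 in
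\cite{NS}, and are proved again here. Comparing the criterion at the estimator and
at the true value is the basic inequality of least squares theory (van de Geer
\cite{vdG}). Using the boundedness of $\Theta$ on an exceptional event is an idea
found in the proof of \cite[Theorem 2.2]{CI} and in \cite[Section 4.5]{Nguyen}.
Kolmogorov's theorem is the usual tool for stochastic integrals with a parameter
(Kunita \cite{Kunita}), and regularity in $\varepsilon$ underlies the expansions in
\cite{Kutoyants,Y92}. Our contribution is the reduction of the whole theorem to one
joint continuity statement, Lemma \ref{field}.

Section 2 describes the estimator and states the theorem. Section 3 contains the
proof.

\section{Main results}

All equations \eqref{SDE} are driven by the same $B^H$ on a probability space
$(\Omega,\mathcal F,P)$. We also allow $\varepsilon=0$ in \eqref{SDE}, and write
$x_t:=X^0_t$ for the deterministic solution. Under Assumption \ref{A2} below,
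Picard iteration gives for each $\varepsilon\in[0,1]$ a unique solution, adapted to
the filtration of $B^H$. Its paths, like those of $B^H$, are H\"older continuous of
every order less than $H$.

For $0<\alpha<1$, the fractional integral and derivative are
\begin{align*}
  I^\alpha_{0+}f(t)&:=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s)\,ds,\\
  D^\alpha_{0+}f(t)&:=\frac1{\Gamma(1-\alpha)}\left(\frac{f(t)}{t^\alpha}
     +\alpha\int_0^t\frac{f(t)-f(s)}{(t-s)^{\alpha+1}}\,ds\right).
\end{align*}
Put $d_H:=\{2H\Gamma(\frac32-H)\Gamma(H+\frac12)/\Gamma(2-2H)\}^{1/2}$. For a
function $h$ on $[0,T]$ that is H\"older continuous of order $H/2$, and for
$0<t\le T$, let
\[
  K[h](t):=
  \begin{cases}
    d_H^{-1}\,t^{H-1/2}\,I_{0+}^{1/2-H}\bigl[(\cdot)^{1/2-H}h\bigr](t)&\text{if }H<1/2,\\[3pt]
    d_H^{-1}\,t^{H-1/2}\,D_{0+}^{H-1/2}\bigl[(\cdot)^{1/2-H}h\bigr](t)&\text{if }H>1/2.
  \end{cases}
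\]
The linear operator $K$ acts on vectors componentwise. Set
$Q^\varepsilon_{H,\theta}:=\varepsilon^{-1}K[b(X^\varepsilon_\cdot,\theta)]$.

We use the same likelihood as \cite{NS}; for its construction see \cite{NVV,TV}. A
deterministic Volterra transformation takes $B^H$ to a Wiener process $W$ that
generates the same filtration, and takes the observation
$\varepsilon^{-1}(X^\varepsilon-x_0)$ to
\begin{equation}\label{Z}
  Z_t=\int_0^tQ^\varepsilon_{H,\theta_0}(s)\,ds+W_t .
\end{equation}
The log-likelihood is
\begin{equation}\label{L}
  \mathbb L_{H,\varepsilon}(\theta):=\int_0^TQ^\varepsilon_{H,\theta}(t)\,dZ_t
  -\frac12\int_0^TQ^\varepsilon_{H,\theta}(t)^2\,dt,\qquad\theta\in\bar\Theta .
\end{equation}
Here $b(y,\cdot)$, which is Lipschitz under Assumption \ref{A1}, is extended to
$\bar\Theta$ by continuity. As usual, we take a version of \eqref{L} that is
continuous in $\theta$; its existence is shown in Section 3. The estimator
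$\hat\theta_\varepsilon$ is any measurable maximizer of
$\mathbb L_{H,\varepsilon}$ over $\bar\Theta$. The limiting information matrix and
contrast are
\begin{align*}
  \Gamma_H(\theta_0)&:=\int_0^T\bigl(K[\nabla_\theta b(x_\cdot,\theta_0)](t)\bigr)^{\otimes2}\,dt,\\
  \mathbb Y_H(\theta)&:=\int_0^T\bigl(K[b(x_\cdot,\theta)-b(x_\cdot,\theta_0)](t)\bigr)^2\,dt,
\end{align*}
where vectors are columns and $v^{\otimes2}=vv^\top$. The hypotheses are those of
\cite{NS}.

\begin{assumption}\label{A1}
The drift $b$ belongs to $C^{1,4}(\mathbb R\times\Theta)$, and there are $c>0$ and
$N\in\mathbb N$ such that, on $\mathbb R\times\Theta$ and for $0\le i\le4$,
\[
  |b(y,\theta)|\le c(1+|y|),\qquad
  |\nabla^i_\theta b(y,\theta)|+|\nabla^i_\theta\partial_yb(y,\theta)|\le c(1+|y|^N).
\]
\end{assumption}

\begin{assumption}\label{A2}
For some $L>0$, we have $|b(y,\theta)-b(y',\theta)|\le L|y-y'|$ whenever
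$y,y'\in\mathbb R$ and $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{A3}
All eigenvalues of $\Gamma_H(\theta_0)$ are positive.
\end{assumption}

\begin{assumption}\label{A4}
There are constants $\xi>0$ and $\rho\in(1,2]$ such that
$\mathbb Y_H(\theta)\ge\xi|\theta-\theta_0|^\rho$ on $\Theta$.
\end{assumption}

\begin{remark}
In \cite{NS}, $\Gamma_H(\theta_0)$ and $\mathbb Y_H$ are written out separately for
the two ranges of $H$. The expanded formulas for $H>1/2$ in the arXiv version
contain misprints, in the constant $c_2$ and in the second term of $\mathbb Y_H$.
The expressions above are the intended ones, namely the limits of
$\varepsilon^2\int_0^T(\nabla_\theta Q^\varepsilon_{H,\theta_0})^{\otimes2}dt$ and
$\varepsilon^2\int_0^T(Q^\varepsilon_{H,\theta}-Q^\varepsilon_{H,\theta_0})^2dt$.
The constants in Assumption \ref{A4} are understood not to depend on $\theta$, as
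the application of \cite{Y11} in \cite{NS} also requires.
\end{remark}

\begin{theo}[Nakajima and Shimizu]\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, put
$\hat u_\varepsilon:=\varepsilon^{-1}(\hat\theta_\varepsilon-\theta_0)$, and let
$\zeta\sim N(0,\Gamma_H(\theta_0)^{-1})$. Then, as $\varepsilon\to0$,
\[
  \hat u_\varepsilon\xrightarrow{d}\zeta
  \qquad\text{and}\qquad
  E[f(\hat u_\varepsilon)]\to E[f(\zeta)]
\]
for each continuous $f:\mathbb R^d\to\mathbb R$ of at most polynomial growth.
\end{theo}

\section{Proofs}

\begin{notation}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|\cdot\|_p$
for the norm of $L^p(\Omega)$, where $p\in[2,\infty)$ is arbitrary. The constant
implied by $\lesssim$ may depend on $p$, $H$, $T$, $x_0$, $b$ and $\Theta$, but not
on $\varepsilon$, $\theta$, $\omega$ or the time and space variables.
\end{notation}

The first lemma contains all the fractional calculus that we need.

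\begin{lemm}\label{K}
Let $h$ be a process whose paths are H\"older continuous of order $H/2$. If
$\|h(t)\|_p\le A$ and $\|h(t)-h(s)\|_p\le A|t-s|^{H/2}$ for all $s,t\in[0,T]$, then
\[
  \|K[h](t)\|_p\lesssim A\,t^{1/2-H},\qquad 0<t\le T.
\]
\end{lemm}

\begin{proof}
Let $w(r):=r^{1/2-H}(1-r)^{-1/2-H}$. There are constants $a_1,a_2$, depending only
on $H$, such that
\begin{equation}\label{Kform}
  K[h](t)=t^{1/2-H}\left(a_1h(t)+a_2\int_0^1\{h(t)-h(tr)\}\,w(r)\,dr\right).
\end{equation}
To see this, substitute $s=tr$ in the definition of $K$. If $H<1/2$, write
$h(tr)=h(t)-\{h(t)-h(tr)\}$ and note that $w$ is integrable. If $H>1/2$, write
\[
  h(t)-r^{1/2-H}h(tr)=(1-r^{1/2-H})h(t)+r^{1/2-H}\{h(t)-h(tr)\}
\]
and note that $(1-r^{1/2-H})(1-r)^{-1/2-H}$ is integrable. The lemma follows from
\eqref{Kform} and Minkowski's inequality, because
$(1-r)^{H/2}w(r)=r^{1/2-H}(1-r)^{-(1+H)/2}$ is integrable on $(0,1)$ for every
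$H\in(0,1)$.
\end{proof}

Next we rewrite the likelihood ratio. For $\theta\in\bar\Theta$, convexity gives
\[
  b(y,\theta)-b(y,\theta_0)=(\theta-\theta_0)^\top g(y,\theta),\qquad
  g(y,\theta):=\int_0^1\nabla_\theta b\bigl(y,\theta_0+r(\theta-\theta_0)\bigr)\,dr .
\]
For $z=(\varepsilon,\theta)$ in the compact convex set
$\mathcal Z:=[0,1]\times\bar\Theta$, define
\begin{gather*}
  h_z(t):=g(X^\varepsilon_t,\theta),\qquad G_z:=K[h_z],\\
  S(z):=\int_0^TG_z(t)\,dW_t,\qquad J(z):=\int_0^TG_z(t)^{\otimes2}\,dt .
\end{gather*}
By \eqref{Kform}, $G_z$ is adapted and continuous on $(0,T]$; its square
integrability follows from \eqref{G} below. If $\varepsilon>0$ and
$\theta=\theta_0+\varepsilon u\in\bar\Theta$, then
$Q^\varepsilon_{H,\theta}-Q^\varepsilon_{H,\theta_0}=u^\top G_z$ by the linearity of
$K$. Inserting \eqref{Z} into \eqref{L}, we obtain almost surely
\begin{equation}\label{exact}
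  \mathbb L_{H,\varepsilon}(\theta_0+\varepsilon u)-\mathbb L_{H,\varepsilon}(\theta_0)
  =\int_0^Tu^\top G_z\,dW-\frac12\int_0^T(u^\top G_z)^2\,dt
  =\Lambda(\varepsilon,u),
\end{equation}
where
\[
  \Lambda(\varepsilon,u):=u^\top S(\varepsilon,\theta_0+\varepsilon u)
  -\tfrac12\,u^\top J(\varepsilon,\theta_0+\varepsilon u)\,u .
\]
The last expression also makes sense at $\varepsilon=0$. There $G_z$ is
deterministic, and the definitions give
\begin{equation}\label{zero}
\begin{gathered}
  J(0,\theta_0)=\Gamma_H(\theta_0),\qquad S(0,\theta_0)\sim N(0,\Gamma_H(\theta_0)),\\
  (\theta-\theta_0)^\top J(0,\theta)(\theta-\theta_0)=\mathbb Y_H(\theta).
\end{gathered}
\end{equation}

We shall use Kolmogorov's continuity theorem in the following form
\cite[Chapter I, Theorem 2.1]{RY}. If a random field $F$, indexed by a cube of
$\mathbb R^m$ and with values in a Euclidean space, satisfies
$\|F(z)-F(z')\|_p\le C|z-z'|^\gamma$, and if $0<\beta<\gamma-m/p$, then $F$ has a
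continuous version whose $\beta$-H\"older seminorm belongs to $L^p(\Omega)$. The
same holds on any compact convex index set: compose $F$ with the nearest point
projection onto that set, which is $1$-Lipschitz.

\begin{lemm}\label{field}
The field $(S,J)$ has a version that is continuous on $\mathcal Z$, and for this
version
\[
  R:=\sup_{z}|S(z)|+\sup_{z\ne z'}\frac{|J(z)-J(z')|}{|z-z'|^{1/3}}
\]
has finite moments of all orders.
\end{lemm}

\begin{proof}
The variable $V:=1+\sup_{t\le T}|B^H_t|$ has moments of all orders, since $B^H$ is a
continuous Gaussian process. Assumption \ref{A2} and Gronwall's inequality give
\[
  |X^\varepsilon_t-X^{\varepsilon'}_t|\le e^{LT}V|\varepsilon-\varepsilon'| .
\]
Taking $\varepsilon'=0$ shows that $|X^\varepsilon_t|\lesssim V$, and then
\eqref{SDE} yields
$|X^\varepsilon_t-X^\varepsilon_s|\lesssim V|t-s|+|B^H_t-B^H_s|$. By Assumption
\ref{A1}, $|g(y,\theta)|\lesssim1+|y|^N$ and
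\[
  |g(y,\theta)-g(y',\theta')|\lesssim(1+|y|^N+|y'|^N)\,(|y-y'|+|\theta-\theta'|).
\]
Hence $|h_z(t)|\lesssim V^N$ and
\[
  |h_z(t)-h_{z'}(s)|\lesssim V^{N+1}\bigl(|z-z'|+|t-s|+|B^H_t-B^H_s|\bigr).
\]
In particular, the paths of $h_z$ are H\"older continuous of order $H/2$. Since
$\|B^H_t-B^H_s\|_{2p}\lesssim|t-s|^H$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{h}
  \|h_z(t)\|_p\lesssim1,\qquad\|h_z(t)-h_{z'}(s)\|_p\lesssim|z-z'|+|t-s|^H .
\end{equation}
Let $\delta:=h_z-h_{z'}$. Then $\|\delta(t)\|_p\lesssim|z-z'|\lesssim|z-z'|^{1/2}$.
Pairing the four terms of $\delta(t)-\delta(s)$ either by time or by parameter, we
also get from \eqref{h}
\begin{equation}\label{interp}
  \|\delta(t)-\delta(s)\|_p\lesssim\min\{|z-z'|,\,|t-s|^H\}\le|z-z'|^{1/2}|t-s|^{H/2}.
\end{equation}
Lemma \ref{K}, applied to $h_z$ and to $\delta$, now shows that
\begin{equation}\label{G}
  \|G_z(t)\|_p\lesssim t^{1/2-H},\qquad
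  \|G_z(t)-G_{z'}(t)\|_p\lesssim|z-z'|^{1/2}\,t^{1/2-H}.
\end{equation}
The function $t^{1-2H}$ is integrable on $(0,T)$. Therefore, by the
Burkholder--Davis--Gundy, Minkowski and Cauchy--Schwarz inequalities,
\begin{align*}
  \|S(z)-S(z')\|_p&\lesssim\Bigl(\int_0^T\|G_z(t)-G_{z'}(t)\|_p^2\,dt\Bigr)^{1/2}
     \lesssim|z-z'|^{1/2},\\
  \|J(z)-J(z')\|_p&\le\int_0^T\|G_z(t)-G_{z'}(t)\|_{2p}
     \bigl(\|G_z(t)\|_{2p}+\|G_{z'}(t)\|_{2p}\bigr)\,dt\\
     &\lesssim|z-z'|^{1/2}.
\end{align*}
Apply Kolmogorov's theorem to $(S,J)$ with $m=d+1$, $\gamma=1/2$, $\beta=1/3$ and
any $p>6(d+1)$. Continuous versions are indistinguishable, so the $1/3$-H\"older
seminorm of $(S,J)$ has moments of all orders. So does $\sup_z|S(z)|$, because
$\mathcal Z$ is bounded and $S(0,\theta_0)$ is Gaussian.
\end{proof}

From now on we use this version of $(S,J)$, so that $\Lambda$ is jointly continuous
on $\{(\varepsilon,u):0\le\varepsilon\le1,\ \theta_0+\varepsilon u\in\bar\Theta\}$.
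For each $\varepsilon>0$, formula \eqref{exact} then provides a continuous version
of $\mathbb L_{H,\varepsilon}$. For any continuous version, \eqref{exact} holds
almost surely for all admissible $u$ at once. Thus $\hat u_\varepsilon$ almost
surely maximizes $\Lambda(\varepsilon,\cdot)$.

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{zero} and Assumption \ref{A3}, the function
$\Lambda(0,u)=u^\top S(0,\theta_0)-\frac12u^\top\Gamma_H(\theta_0)u$ has the unique
maximizer
\[
  \zeta:=\Gamma_H(\theta_0)^{-1}S(0,\theta_0)\sim N(0,\Gamma_H(\theta_0)^{-1}).
\]
Let $\ell$ be the diameter of $\Theta$ and $\kappa:=\xi\ell^{\rho-2}$. Since
$\rho\le2$, Assumption \ref{A4}, \eqref{zero} and continuity show that, almost
surely,
\begin{equation}\label{ident}
  (\theta-\theta_0)^\top J(0,\theta)(\theta-\theta_0)\ge\kappa|\theta-\theta_0|^2
  \qquad\text{for all }\theta\in\bar\Theta .
\end{equation}
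Let $\varepsilon$ run through an arbitrary sequence in $(0,1]$ that tends to $0$.
Outside one null set, $R$ is finite, \eqref{ident} holds, and $\hat u_\varepsilon$
maximizes $\Lambda(\varepsilon,\cdot)$ for every $\varepsilon$ of the sequence. Fix
a sample point outside this null set.

We first bound $\hat u_\varepsilon$. From
$\Lambda(\varepsilon,\hat u_\varepsilon)\ge\Lambda(\varepsilon,0)=0$ we get
$\hat u_\varepsilon^\top J(\varepsilon,\hat\theta_\varepsilon)\hat u_\varepsilon
\le2R|\hat u_\varepsilon|$. Together with \eqref{ident} and
$|J(0,\theta)-J(\varepsilon,\theta)|\le R\varepsilon^{1/3}$, this gives
\[
  \kappa|\hat u_\varepsilon|^2
  \le\hat u_\varepsilon^\top J(0,\hat\theta_\varepsilon)\hat u_\varepsilon
  \le2R|\hat u_\varepsilon|+R\varepsilon^{1/3}|\hat u_\varepsilon|^2 .
\]
If $R\varepsilon^{1/3}\le\kappa/2$, it follows that
$|\hat u_\varepsilon|\le4R/\kappa$. Otherwise $\varepsilon^{-1}<(2R/\kappa)^3$, and
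we use the trivial bound $|\hat u_\varepsilon|\le\ell\varepsilon^{-1}$. In both
cases
\begin{equation}\label{dom}
  |\hat u_\varepsilon|\le M:=4R/\kappa+\ell\,(2R/\kappa)^3 .
\end{equation}

Now let $v$ be a limit point of the bounded sequence $\hat u_\varepsilon$. As
$\Theta$ is open, $\theta_0+\varepsilon\zeta\in\Theta$ for small $\varepsilon$, and
then $\Lambda(\varepsilon,\hat u_\varepsilon)\ge\Lambda(\varepsilon,\zeta)$. The
joint continuity of $\Lambda$ gives $\Lambda(0,v)\ge\Lambda(0,\zeta)$, which forces
$v=\zeta$.

Hence $\hat u_\varepsilon\to\zeta$ almost surely along the sequence. If $f$ is
continuous and $|f(u)|\le C(1+|u|^q)$, then $|f(\hat u_\varepsilon)|\le C(1+M^q)$ by
\eqref{dom}, and this bound is integrable by Lemma \ref{field}. Dominated
convergence yields $E[f(\hat u_\varepsilon)]\to E[f(\zeta)]$. Since the sequence was
arbitrary, this holds as $\varepsilon\to0$. Taking $f$ bounded gives the convergence
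in distribution.
\end{proof}

\begin{remark}
The same application of dominated convergence gives
$\|\hat u_\varepsilon-\zeta\|_p\to0$ for every $p<\infty$, with $\zeta$ as defined
in the proof. Of the derivatives in Assumption \ref{A1}, only $\nabla_\theta b$,
$\nabla^2_\theta b$ and $\nabla_\theta\partial_yb$ were used.
\end{remark}

\end{document}
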